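\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Real eigenvalues of $AO$]{Real eigenvalues of a fixed matrix times a random orthogonal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the real eigenvalues of $AO$, where $A$ is a fixed invertible real $n\times n$ matrix and $O$ is Haar orthogonal. Assume only that the singular value distribution of $A$ converges weakly to a law which is not a point mass. We show that inside the limiting ring the mean density of real eigenvalues is asymptotically $\sqrt{n\rho/2}$, where $\rho$ is the single ring density. For these matrices this proves the square root law predicted by Tarnowski and determines its constant. Even Lipschitz linear statistics supported inside the ring are asymptotically normal. The moduli of every second real eigenvalue converge locally to the determinantal process given by the heat kernel. Under a further condition on the extreme singular values, the number of real eigenvalues is asymptotically normal, with variance asymptotic to $2-\sqrt2$ times its mean. If instead $A$ has bounded condition number and $Tr(AA^t)=n$, this number is asymptotically normal if and only if $Tr[(AA^t-I)^2]\to\infty$.
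\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be an invertible real $n\times n$ matrix with singular values $a_1\geq\cdots\geq a_n$, and let $O$ be Haar distributed on $O(n,\rr)$. The sum of the eigenvalues of $AO$ is nearly normal whatever $A$ is. Meckes \cite{Me} proved a total variation bound of order $1/n$, and Fulman and R\"ollin \cite{FR} gave another proof using zonal polynomials and the heat kernel. This paper concerns the real eigenvalues of the same matrix. We write $N$ for their number.

The problem of counting real eigenvalues has a long history. For a matrix of independent standard normals, Edelman, Kostlan and Shub \cite{EKS} showed that $\ee N\sim\sqrt{2n/\pi}$. Forrester and Nagao \cite{FN} found that $Var(N)\sim(2-\sqrt2)\ee N$, and Simm \cite{Si} proved a central limit theorem. Results of this kind are known for ratios and products of Gaussian matrices \cite{FM}, \cite{FS}, for truncated orthogonal matrices and their products \cite{KSZ}, \cite{LMS}, and for the elliptic ensemble \cite{BMS}. Each of these models has an explicit eigenvalue density. Tao and Vu \cite{TV} carried the mean over to independent entries with four Gaussian moments.

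For general $A$, the complex eigenvalues are described by the single ring theorem \cite{GKZ}, \cite{RV}. Suppose that
\begin{equation}\label{weak}
\tfrac1n\textstyle\sum_i\delta_{a_i}\to\mu\ \text{ weakly},
\end{equation}
where $\mu$ is a probability measure on $[0,\infty)$ which is not a point mass. For $0<t<1-\mu(\{0\})$ define $\tau(t)$, $r(t)$ and $v(t)$ by
\[ \int\frac{a^2\tau(t)}{1+a^2\tau(t)}\,d\mu(a)=t,\qquad r(t)^2=\frac{t}{(1-t)\tau(t)},\qquad v(t)=-\frac{r'(t)}{r(t)}.\]
If $w$ denotes the integrand, then $2v=1/\int w(1-w)d\mu-1/(t(1-t))>0$. So $r$ decreases, with range an interval $(r_-,r_+)$. The single ring law \cite{HL}, \cite{HS} is rotation invariant and has mass $t$ outside radius $r(t)$. Its planar density at that radius is
\[ \rho(r(t))=\frac{1}{2\pi r(t)^2v(t)}.\]

Tarnowski \cite{T} argued heuristically that in orthogonally invariant ensembles the density of real eigenvalues is proportional to the square root of the density of complex ones. He left a proof as an open problem, and his argument does not give the constant. We prove, assuming only \eqref{weak}, that the mean density of the real eigenvalues of $AO$ on $r_-<|x|<r_+$ is asymptotically
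\[ \sqrt{n\rho(|x|)/2}\]
in the weak sense. Under the same assumption we prove a central limit theorem for even Lipschitz test functions compactly supported in this set, with the universal factor $2-\sqrt2$ in the variance. We also prove a universal local limit for the moduli of every second real eigenvalue (Theorem \ref{ring}). Condition \eqref{tail} below, which lets the extreme singular values behave like powers of $i/n$, gives the mean, variance and normality of $N$ itself (Theorem \ref{total}).

When $a_1/a_n$ is bounded, no limit $\mu$ is needed. Normalize by $Tr(AA^t)=n$ and put $V=a_1^4+\cdots+a_n^4-n$. This is the quantity through which $A$ enters the moment calculations of \cite{FR}. Then $N$ is asymptotically normal exactly when $V\to\infty$, and in that case it has order $\sqrt V$ (Theorem \ref{sharp}). We do not obtain rates of convergence, and we do not treat fluctuations for odd test functions.

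The proofs rest on an identity which expresses the law of every second real eigenvalue through the Gram--Schmidt lengths of the columns of $AO$. For complex matrices, Kieburg and K\"osters \cite{KK} related eigenvalues to singular values by harmonic analysis. For real Gaussian matrices, a determinant for the generating function of $N$ appears in \cite{KPTTZ}. Keeping every second modulus is known to simplify the Gaussian orthogonal ensemble \cite{BL}. The idea of integrating a signed Schur Jacobian by means of zonal polynomials is used by Armentano, Chinta, Sahi and Shub \cite{ACSS} to prove an inequality. Here the signs cancel exactly.

The paper is arranged as follows. Section \ref{sym} derives the identity from symmetric function theory. Section \ref{lap} uses the Laplacian of the orthogonal group to study the Gram--Schmidt lengths. Section \ref{main} combines the two to prove the limit theorems.

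\section{Symmetric functions and real eigenvalues}\label{sym}

By invariance of Haar measure we may take $A=diag(a_1,\ldots,a_n)$, and we assume that $a_1>a_n$. Write $AO=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal. Put
\[ x_p=\log R_{pp},\qquad \gamma_p=\ee x_p,\qquad g_p=\gamma_p-\gamma_{p+1}.\]
The $\gamma_p$ are the Lyapunov exponents of products of independent copies of $AO$ \cite{Ne}. Set $x_0=+\infty$, $x_{n+1}=-\infty$ and $\ii=\{1\leq p\leq n: n-p \text{ is even}\}$, and define
\[ T_{pq}=\one\{x_{p-1}>x_q\}-\one\{x_{p+1}>x_q\},\qquad p,q\in\ii.\]
List the numbers $\log|\lambda|$, for the real eigenvalues $\lambda$ of $AO$, in increasing order. Let $\Lambda$ consist of the first, third, fifth, and so on. In this section $h$ is a bounded continuous function on $\rr$.

We begin in dimension two. If $B$ has eigenvalues $\lambda,\lambda'$ with $|\lambda|\geq|\lambda'|$, put
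\[ S_{a,b}(B)=\frac{\lambda^a\lambda'^b-\lambda^b\lambda'^a}{\lambda-\lambda'}\]
for integers $a,b\geq0$. For $a>b$ this is the Schur function $s_{(a-1,b)}(B)$. Let $\chi(B)=1+h(\log|\lambda'|)$ if the eigenvalues are real, and $\chi(B)=1$ otherwise. A function of a matrix is called bi-invariant if it depends only on the singular values.

\begin{lemma}\label{two}
Let $F$ be continuous, compactly supported and bi-invariant on $GL(2,\rr)$, and let $\tilde F(r,s)=\int F\left(\begin{smallmatrix}r&u\\0&s\end{smallmatrix}\right)du$. Then $\int FS_{a,b}\chi\,dB$ vanishes if $a-b$ is even. For $a$ odd and $b$ even it equals
\[ 4\pi\int_0^\infty\!\!\int_0^\infty \tilde F(r,s)r^as^b\left[\one\{a>b\}+\one\{r>s\}h(\log s)\right]dr\,ds.\]
\end{lemma}

\begin{proof}
For the first claim replace $B$ by $-B$. For the second we treat $1$ and $\chi-1$ separately.

By Section VII.3 of \cite{Mac}, the mean of $s_\nu(BU)$ over $U\in O(2,\rr)$ is zero unless both parts of $\nu$ are even. In that case it is a normalized zonal polynomial, which equals the mean of $r^{\nu_1}s^{\nu_2}$, where $r,s$ are the Gram--Schmidt lengths of $BU$. In QR coordinates $dB=r\,dr\,ds\,du\,d\theta$, with $\theta$ running over two circles. This gives the term $\one\{a>b\}$.

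A matrix with real eigenvalues is the conjugate of $\left(\begin{smallmatrix}\lambda&u\\0&\lambda'\end{smallmatrix}\right)$ by a rotation through $\theta\in[0,\pi)$, and $dB=|\lambda-\lambda'|\,d\lambda\,d\lambda'\,du\,d\theta$. So $\chi-1$ contributes
\[ \pi\int_{|\lambda|>|\lambda'|}\tilde F(|\lambda|,|\lambda'|)\,sign(\lambda)(\lambda^a\lambda'^b-\lambda^b\lambda'^a)h(\log|\lambda'|)\,d\lambda\,d\lambda'.\]
Summing over the four choices of signs gives the other term.
\end{proof}

The next lemma will remove an absolute value from a Jacobian.

\begin{lemma}\label{cross}
Take an even number of points of the circle $\rr\cup\{\infty\}$ with $|\lambda_1|<\cdots<|\lambda_{2k}|$. For a perfect matching $m$ of these points let $cr(m)$ be the number of crossing pairs of chords. Then for any numbers $z_i$,
\[ \sum_m(-1)^{cr(m)}\prod_{\{i,j\}\in m}z_{\min(i,j)}=z_1z_3\cdots z_{2k-1}.\]
\end{lemma}

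\begin{proof}
The points $\lambda_{2k-1}$ and $\lambda_{2k}$ are neighbours on the circle. If they are not matched to each other, exchanging their partners changes $cr(m)$ by one and preserves the product. So those matchings cancel. A chord joining the two points crosses nothing, and the lemma follows by induction.
\end{proof}

We can now prove the identity.

\begin{theorem}\label{exact}
\begin{enumerate}
\item The $x_p$ are almost surely distinct, and the measure $e^{\sum_p px_p}\,\pp(dx)$ on $\rr^n$ is invariant under permutations of the coordinates.
\item $\displaystyle \ee\prod_{\ell\in\Lambda}(1+h(\ell))=\ee\det\left[\delta_{pq}+T_{pq}h(x_q)\right]_{p,q\in\ii}.$
\end{enumerate}
\end{theorem}

\begin{proof}
First replace $AO$ by a matrix $M$ with a continuous, compactly supported, bi-invariant density $F$ on $GL(n,\rr)$. Let $\tilde F(r_1,\ldots,r_n)$ be the integral of $F$ over the upper triangular matrices with diagonal $r_1,\ldots,r_n$. By the Jacobian of the QR decomposition, $(R_{11},\ldots,R_{nn})$ has density proportional to
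\begin{equation}\label{qr}
\tilde F(r_1,\ldots,r_n)\prod_pr_p^{n-p}.
\end{equation}
Integrating out all entries above the diagonal except the one at $(p,p+1)$ leaves a bi-invariant function of the $2\times2$ block there. Exchanging the diagonal entries of a triangular $2\times2$ matrix preserves its singular values. Hence $\tilde F$ is symmetric, which gives part 1.

Consider flags of subspaces whose steps have dimension two, with a last step of dimension one if $n$ is odd. An $M$-invariant flag puts $M$ in block triangular form with diagonal blocks $B_j$. The Jacobian of this decomposition is a constant times $|J|$, where
\[ J=\prod_{i<j}\det(B_i\otimes I-I\otimes B_j);\]
see \cite{Ed}. Apart from the order of the $2\times2$ blocks, an invariant flag is a perfect matching of the real eigenvalues, with $\infty$ adjoined if $n$ is odd. A factor of $J$ is negative exactly when it comes from two crossing chords. So Lemma \ref{cross} and the area formula give
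\[ \ee\prod_{\ell\in\Lambda}(1+h(\ell))=c_n\int F\cdot J\cdot\prod_j\chi(B_j).\]
The integral is over block upper triangular matrices, and $\chi(\lambda)=1+h(\log|\lambda|)$ for a $1\times1$ block.

Up to a fixed sign, $J$ is the Vandermonde determinant of all the eigenvalues, divided by the eigenvalue difference in each $2\times 2$ block. Laplace expansion writes it as a signed sum of products $\prod_jS_{a_j,b_j}(B_j)$, over the ways of distributing the exponents $0,\ldots,n-1$ among the blocks. A $1\times1$ block receives a factor $\lambda^b$.

Once the entries above the blocks are integrated out, $F$ is bi-invariant in each block, and Lemma \ref{two} applies to each in turn. Only pairings of odd with even exponents survive. A $1\times1$ block must have an even exponent, and it acts as though paired with the exponent $n$ and the value $r=\infty$. By symmetry of $\tilde F$ we may call $r_p$ the variable with exponent $n-p$. Comparing with \eqref{qr}, the signed sum is a constant, depending only on $n$, times
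\[ \ee\det\left[\one\{p-1<q\}+\one\{x_{p-1}>x_q\}h(x_q)\right]_{p,q\in\ii}.\]
Taking $h=0$ shows that the constant is 1. Subtracting from each row the following one gives part 2 for $M$.

Now take $M=O'(A+\epsilon Z)O$, where $O',Z,O$ are independent, $O'$ is Haar, and $Z$ has a continuous compactly supported density. Let $\epsilon\to0$. The eigenvalues of $O'AO$ have the same law as those of $AO$. Both parts pass to the limit, provided that almost surely $AO$ has simple eigenvalues and distinct $x_p$. These conditions say that certain analytic functions of $O$ do not vanish, so one example in each component of the group suffices. Signed $n$-cycles give the characteristic polynomials $z^n\pm\det A$. Signed permutations placing $a_1,a_n$ in columns $p,q$ give $x_p\neq x_q$.
\end{proof}

Part 1 says that, given the set of values taken on a set of positions, their arrangement has probability proportional to $e^{-\sum px_p}$. Arrangements on disjoint sets of positions are conditionally independent. Transposing $p$ and $q$ shows that $\ee e^{-(q-p)(x_p-x_q)}=1$, and therefore
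\begin{equation}\label{order}
\pp(x_p\leq x_q-\eta)\leq e^{-\eta(q-p)}\qquad(p<q,\ \eta>0).
\end{equation}

As a first application we compute the mean of $N$.

\begin{cor}\label{mean}
With $D_p=x_p-x_{p+1}$, one has $g_p=\ee[D_p\tanh(D_p/2)]$ and
\[ \ee N=1+\sum_{p<n}\ee\tanh(|D_p|/2),\qquad \ee\tanh(|D_p|/2)\leq\sqrt{g_p/2}.\]
Consequently
\[ \ee N\leq1+\tfrac12\Big[n\log\Big(\tfrac1n\textstyle\sum_i a_i^2\cdot\tfrac1n\sum_i a_i^{-2}\Big)\Big]^{1/2}.\]
\end{cor}

\begin{proof}
The linear term in Theorem \ref{exact} gives $\ee\lceil N/2\rceil=\sum_{p\in\ii}\ee T_{pp}$. Since $N$ has the parity of $n$, this says that $\ee N=1+\sum_p\ee\,sign(D_p)$. Given $|D_p|$, the sign has mean $\tanh(|D_p|/2)$. This proves both equalities, and $z\tanh(z/2)\geq2\tanh^2(z/2)$ gives the first inequality. For the last one use the Cauchy--Schwarz and Jensen inequalities, with $\ee e^{2x_1}=\frac1n\sum a_i^2$ and $\ee e^{-2x_n}=\frac1n\sum a_i^{-2}$.
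\end{proof}

The last bound also holds when $a_1=a_n$, by continuity.

\section{Laplacian of the orthogonal group and Gram--Schmidt lengths}\label{lap}

We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_s$ for the $L^s$ norm, where $s\geq2$ is fixed but arbitrary. We work in one of two settings, with $P=\{p\geq1:t_1\leq p/n\leq t_2\}$.
\begin{enumerate}
\item[(I)] Assumption \eqref{weak} holds, $\sigma=n^{-1/2}$, and $0<t_1<t_2<1-\mu(\{0\})$.
\item[(II)] The ratio $a_1/a_n$ is bounded, $\sum a_i^2=n$ and $V\to\infty$. Here $\sigma=\sqrt V/n$ and $0=t_1<t_2<1$.
\end{enumerate}
In both, $1/n\ll\sigma\lesssim n^{-1/2}$. Implied constants may depend on fixed parameters such as $s,t_1,t_2,\mu$, the bound on $a_1/a_n$, and the test function. We always take $n$ large.

Put $S=O^tA^2O=R^tR$. Inverting $S$ and reversing the coordinates shows that
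\begin{equation}\label{reverse}
(x_1,\ldots,x_n)\text{ for }A^{-1}\text{ has the law of }(-x_n,\ldots,-x_1)\text{ for }A.
\end{equation}
Give the tangent vector $OX$, with $X$ skew symmetric, the length $|X|$. The Laplacian of $SO(n,\rr)$ then has spectral gap of order $n$. The resulting Poincar\'e inequality, in its standard $L^s$ form, is
\begin{equation}\label{poin}
\|F-\ee F\|_s\lesssim n^{-1/2}\big\|\,|\nabla F|\,\big\|_s.
\end{equation}
It holds on $O(n,\rr)$ for functions of $S$, since changing the sign of a row of $O$ does not change $S$.

Let $\alpha_p$ be the norm of the corner of $R$ with indices at least $p$. Let $\beta_p$ be the norm of the inverse of the corner with indices at most $p$.

\begin{lemma}\label{conc}
If $F$ is an $L$-Lipschitz function of $(x_p,\ldots,x_q)$, then
\[ \|F-\ee F\|_s\lesssim Ln^{-1/2}\|\alpha_p\beta_q\|_s.\]
\end{lemma}

\begin{proof}
In the direction $OX$ we have $\dot S=SX-XS$. Comparing diagonal entries in $R^{-t}\dot SR^{-1}=\dot RR^{-1}+(\dot RR^{-1})^t$ gives $\dot x_i=(RXR^{-1})_{ii}$. So $\dot F=Tr(XR^{-1}DR)$, where $D$ is the diagonal matrix of partial derivatives of $F$. Since $|R^{-1}DR|\leq\beta_qL\alpha_p$, the claim follows from \eqref{poin}.
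\end{proof}

Lemma \ref{norms} bounds these norms in terms of $\theta(j)^2=a_j^2+j^{-1}\sum_{i>j}a_i^2$. Its first half is the range finder argument of \cite{HMT}.

\begin{lemma}\label{norms}
Fix $\epsilon>0$. If $(1+\epsilon)j\leq p\leq(1-\epsilon)l$, $l\leq\min(n,j/\epsilon)$ and $j$ is large, then
\[ \|\alpha_p\|_s\lesssim\theta(j),\qquad \|\beta_p\|_s\lesssim\sqrt{n/l}\,\big/\,\theta(l).\]
\end{lemma}

\begin{proof}
We use two facts about a standard Gaussian matrix $G$ with $k$ columns; see Section 10 of \cite{HMT}. For fixed $D$, $\|DG\|$ has $L^s$ norm $O(|D|+\sqrt k\|D\|)$. If the aspect ratio of $G$ stays away from $0,1,\infty$ and $k$ is large, its pseudoinverse satisfies $\|G^+\|=O(k^{-1/2})$ in $L^s$.

Realize the span of the first $p-1$ columns of $O$ as the range of such a $G$. Then $\alpha_p$ is the largest distance from $Az$ to the range of $AG$, over unit vectors $z$. Let subscripts 1 and 2 denote the first $j$ coordinates and the rest. The first $j$ coordinates of $z-GG_1^+z_1$ vanish. Hence $\alpha_p\leq a_j+\|A_2G_2\|\|G_1^+\|$, which gives the first bound.

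For the second let $G$ have $p$ columns, and cut it into consecutive groups $G_{(i)}$ of $l$ rows. Then
\[ \beta_p^2\leq\|G\|^2\|(G^tA^2G)^{-1}\|,\qquad G^tA^2G\geq\sum_{i\leq n/l}a_{il}^2\,G_{(i)}^tG_{(i)}.\]
Since $\sum_ia_{il}^2\geq\theta(l)^2/2$, Jensen's inequality shows that $\|(G^tA^2G)^{-1}\|$ is $O(1/(l\theta(l)^2))$ in every $L^s$.
\end{proof}

In setting (I) take $j=\lfloor t_1n/2\rfloor$ and $l=\lceil t_3n\rceil$, where $t_2<t_3<1-\mu(\{0\})$. Then $\theta(j)\lesssim1\lesssim\theta(l)$, so
\begin{equation}\label{ab}
\|\alpha_p\|_s+\|\beta_p\|_s\lesssim1\qquad(p\in P).
\end{equation}
In setting (II), $\alpha_p$ and $\beta_p$ are bounded for all $p$.

Lemma \ref{gauss} says that the $x_p$ are nearly independent normals, and that their variances are the gaps $g_p$. This relation is the source of the square root law.

\begin{lemma}\label{gauss}
The following hold in both settings, uniformly over indices in $P$.
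\begin{enumerate}
\item $\|x_p-\gamma_p\|_s\lesssim\sigma$ and $g_p\asymp\sigma^2$. In setting (II) this holds for all indices.
\item $g_p/g_q\to1$ if $p-q=o(n)$.
\item Any fixed number of the variables $(x_p-\gamma_p)/\sqrt{g_p}$, with distinct indices, converge in law to independent standard normals.
\item In setting (I), $\gamma_p\to\log r(t)$ and $ng_p\to v(t)$ when $p/n\to t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C=C_p$ be the Schur complement in $S$ of the first $p-1$ rows and columns. It has size $d=n-p+1\asymp n$ and norm $\alpha_p^2$, and $e^{2x_p}=C_{11}\geq\beta_p^{-2}$. Given the first $p-1$ columns of $O$, the spectrum of $C$ is fixed and its law is invariant under orthogonal conjugation. Put $c=c_p=Tr(C)/d$ and $W=W_p=|C-cI|$. Then
\[ C_{11}=c+\sqrt{\tfrac{2}{d(d+2)}}\,W\zeta_p,\]
where the $\zeta_p$ are martingale differences with conditional variance 1. Writing a uniform unit vector as a normalized Gaussian vector shows that $\zeta_p$ has bounded conditional moments. It also shows that its conditional law tends to the standard normal when $\|C\|/W\to0$.

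We first show that $c$ and $W$ are concentrated. Let $Z$ be the $n\times d$ matrix whose last $d$ rows form the identity and which satisfies $SZ=\binom{0}{C}$. Then $C=Z^tSZ$ and $\dot C=Z^t(SX-XS)Z$, so $|\dot C|\leq2\|C\|\|Z\||X|$.

In setting (II), $\|Z\|$ is bounded. In setting (I), take a unit vector $z$ and write $OZz=z'+Uw$, where $|z'|=1$ and $U$ consists of the first $p-1$ columns of $O$. Since $|AOZz|\leq\alpha_p$, we have $|A'Uw|\leq\alpha_p+1$ for $A'=\min(A,I)$. The bound on $\beta_p$ in Lemma \ref{norms}, applied to $A'$, shows that $\|Z\|$ is bounded in $L^s$. So in both settings \eqref{poin} gives
\[ \|c-\ee c\|_s\lesssim n^{-1},\qquad\|W-\ee W\|_s\lesssim n^{-1/2}.\]

Next, $\|W\|_s\lesssim n\sigma$. In setting (I) this follows from $W\leq\sqrt n\|C\|$. In setting (II), inversion changes distances to the scalar matrices only by bounded factors, and $C^{-1}$ is a corner of $O^tA^{-2}O$. The traceless symmetric matrices form an irreducible representation of $O(n,\rr)$. So passing to a random $d\times d$ corner multiplies the mean squared distance to the scalars by
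\begin{equation}\label{corner}
\frac{(d-1)(d+2)}{(n-1)(n+2)}.
\end{equation}
Thus in setting (II) we have $\ee W\asymp\sqrt V=n\sigma$.

Expanding the logarithm and using \eqref{ab}, we obtain in every $L^s$
\begin{equation}\label{lin}
x_p=\tfrac12\log\ee c+\sigma_p\zeta_p+O(1/n),\qquad \sigma_p=\frac{\ee W}{\sqrt{2d(d+2)}\,\ee c}\lesssim\sigma.
\end{equation}
In particular $x_p-\gamma_p=\sigma_p\zeta_p+O(1/n)$.

For $q>p$, the matrix $C_q$ is a Schur complement in $C_p$. Let $E$ be the difference between $0\oplus(C_q-c_pI)$ and $C_p-c_pI$. Then $|E|$ is at most $2+\alpha_p^2\beta_q^2$ times the norm of the first $q-p$ columns of $C_p-c_pI$. That norm has conditional mean square $W_p^2(q-p)/d$. Also $|c_q-c_p|\lesssim|E|/\sqrt n$ and $|W_q-W_p|\lesssim|E|$. Hence
\begin{equation}\label{slow}
|\sigma_p-\sigma_q|\lesssim\sigma\sqrt{|p-q|/n}.
\end{equation}

Let $k(z)=z-z\tanh(z/2)=2z/(e^z+1)$. Corollary \ref{mean} says that $\ee k(D_p)=0$. Since $k''$ is bounded and $Var(D_p)\lesssim\sigma^2$, we get $k(g_p)=O(\sigma^2)$. As $g_p$ is bounded, $g_p=O(\sigma^2)$. Now $k(z)=z-z^2/2+O(|z|^3)$, so \eqref{lin} and \eqref{slow} give
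\begin{equation}\label{gap}
g_p=\tfrac12\ee D_p^2+O(\sigma^3)=\sigma_p^2+o(\sigma^2).
\end{equation}

For part 4 we use the leave-one-out argument of \cite{SB}; compare \cite{Ka}. Let $G$ be Gaussian with $p-1$ columns and with rows $y_i^t$, and let $\Pi$ project onto the range of $AG$. Put $\tau_i=y_i^t(\sum_{j\neq i}a_j^2y_jy_j^t)^{-1}y_i$. The Sherman--Morrison formula gives
\[ p-1=Tr(\Pi)=\sum_i\frac{a_i^2\tau_i}{1+a_i^2\tau_i},\qquad Tr(C)=\sum_ia_i^2(1-\Pi_{ii})=\sum_i\frac{a_i^2}{1+a_i^2\tau_i}.\]
At least $t_3n$ of the $a_i$ are bounded below. So with probability tending to 1, all the inverses in the $\tau_i$ have norm $O(1/n)$. Concentration of Gaussian quadratic forms and interlacing then give $\max_i|\tau_i-Tr[(G^tA^2G)^{-1}]|\to0$ in probability. The first equation forces the common value to tend to $\tau(t)$, and the second gives $c\to r(t)^2$. Thus $\gamma_p\to\log r(t)$.

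By \eqref{slow} and \eqref{gap}, $ng_p$ is asymptotically equicontinuous in $p/n$. Its integrals converge to those of $v$, so $ng_p\to v(t)>0$.

We now have $\ee W\asymp n\sigma\to\infty$ in both settings, so $\|C\|/W\to0$ in probability. Part 3 follows by successive conditioning. Parts 1 and 2 follow from \eqref{lin}--\eqref{gap}. In setting (II) the normalized inverse of $A$ has a comparable value of $V$, so \eqref{reverse} extends part 1 to all indices.
\end{proof}

\section{Main results}\label{main}

Put $Y_h=\sum_{\ell\in\Lambda}h(\ell)$. Then $N=2Y_1+O(1)$. More generally, if $h$ has bounded variation, then
\begin{equation}\label{half}
\sum_{\lambda\text{ real}}h(\log|\lambda|)=2Y_h+O(1).
\end{equation}
Apply Theorem \ref{exact} to $e^{zh}-1$ and expand in principal minors. This gives
\begin{equation}\label{mom}
\ee Y_h^k=\sum_{\bp\in\ii^k}\ee\Big[\det(T_I)\prod_{i=1}^kh(x_{p_i})\Big],
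\end{equation}
where $I$ is the set of entries of $\bp=(p_1,\ldots,p_k)$.

The terms of \eqref{mom} have both signs, and we first average out the cancellation. A run of $I$ is a maximal progression $p,p+2,\ldots,q$ in $I$, and its block is $\{p-1,p,\ldots,q+1\}\cap[1,n]$. Different runs have disjoint blocks. Let $m(\bp)$ be the average of the expression in brackets in \eqref{mom} over all rearrangements of the $x$'s within each block, with weights proportional to $e^{-\sum px_p}$. By Theorem \ref{exact} this is a conditional expectation, so $\ee Y_h^k=\sum_{\bp}\ee m(\bp)$.

Let $J_p$ be the closed interval spanned by $x_{p-1},x_p,x_{p+1}$, and let $d_p$ be the diameter of the finite ones among them. For $1<p<n$ an arrangement $(u,y,u')$ of these three values has weight proportional to $e^{u-u'}$. Hence
\begin{equation}\label{first}
m(p)=\frac{2\sinh d_p}{\sum_{i\neq j}e^{x_i-x_j}}\,h\big(\mathrm{median}(x_{p-1},x_p,x_{p+1})\big),
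\end{equation}
where $i,j\in\{p-1,p,p+1\}$. For $p=1$ or $p=n$, $m(p)$ is $(1+e^{-d_p})^{-1}$ times $h$ at the larger, respectively smaller, of the two values. If $h$ is bounded and Lipschitz, each $m(p)$ is thus a bounded Lipschitz function of at most three consecutive $x$'s.

Define $m^c$ from $m$ as joint cumulants are defined from joint moments. That is, $m(\bp)=\sum_\pi\prod_{b\in\pi}m^c(\bp_b)$, summed over set partitions $\pi$ of $\{1,\ldots,k\}$. With the random variables $\kappa_k=\sum_{\bp\in\ii^k}m^c(\bp)$, we have
\begin{equation}\label{cum}
\ee Y_h^k=\ee\sum_\pi\prod_{b\in\pi}\kappa_{|b|}.
\end{equation}
Subtracting a constant from $Y_h$ amounts to subtracting it from $\kappa_1$.

Lemma \ref{local} provides a random dependency graph, which we use as in \cite{Ja}.

\begin{lemma}\label{local}
Let $\bp$ have set of entries $I$, and let $\delta=\min(1,\max_{p\in I}d_p)$.
\begin{enumerate}
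\item $m^c(\bp)=0$ unless $\bigcup_{p\in I}J_p$ is connected.
\item $|m(\bp)|+|m^c(\bp)|\lesssim\|h\|_\infty^k\,\delta^{|I\setminus\{1,n\}|}$, with a constant depending only on $k$.
\item If $h\geq0$ and $|p-q|\geq4$, then $m^c(p,q)\leq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $T_{pq}=0$ unless $x_q\in J_p$. The union of the $J_p$ over a run is an interval, and rearranging the block does not change it. So if the whole union is disconnected, $T_I$ is block diagonal for every rearrangement. Then $m$ factors over the two parts, for $\bp$ and for all its subtuples, and the cumulant vanishes.

For part 2, consider a run with $j$ elements other than $1$ and $n$. Its block has $j+1$ positions outside $\ii$. The rows of the run are consecutive differences, so $\det(T_I)$ is alternating in the values $u_0,\ldots,u_j$ at those positions. Averaging over their arrangements produces the ratio of the determinant to the permanent of $[e^{2iu_l}]_{0\leq i,l\leq j}$. The permanent is at least its largest term. So the ratio has absolute value at most $\prod_{i<l}(1-e^{-2|u_i-u_l|})\lesssim\delta^j$. This bounds $m$, and hence every product in the expression for $m^c$.

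In part 3, $m^c(p,q)$ is minus the average of $T_{pq}T_{qp}h(x_p)h(x_q)$. Given the values at $p$ and $q$, the first two factors are independent. Each has nonnegative mean, since the decreasing order is the more likely one.
\end{proof}

Until the end of Lemma \ref{clt}, we take $h=1$ in setting (II). In setting (I) we take $h$ Lipschitz with compact support in $(\log r_-,\log r_+)$, and choose $P$ so that this support lies in $(\log r(t_2),\log r(t_1))$. Apply \eqref{order} and Lemma \ref{gauss}, comparing with positions a small multiple of $n$ inside $P$. They show that $h(x_p)=0$ for all $p\notin P$, except with probability smaller than any power of $n$. So in setting (I) we restrict all indices in \eqref{mom} and in the $\kappa_k$ to $P$. The resulting error in \eqref{cum} is smaller than any power of $n$.

Lemma \ref{bounds} bounds the $\kappa_k$.

\begin{lemma}\label{bounds}
$\|\kappa_1-\ee\kappa_1\|_s\lesssim1$, and $\|\kappa_k\|_s\lesssim n\sigma$ for each fixed $k$.
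\end{lemma}

\begin{proof}
By \eqref{first}, $\kappa_1$ is an $O(\sqrt n)$-Lipschitz function of the $x$'s. The first claim follows from Lemma \ref{conc} and \eqref{ab}.

Let $I$ have $j$ elements, the least being $p$ and the greatest $p+l$. If $\bigcup_IJ_q$ is connected, then $x_p\leq x_{p+l}+\sum_Id_q$. But $\gamma_p-\gamma_{p+l}\gtrsim l\sigma^2$, while $x_q-\gamma_q$ and $d_q$ are $O(\sigma)$ in every $L^s$. So the probability of connectedness decays faster than any power of $1+l\sigma$. If $1,n\notin I$, Lemma \ref{local} and H\"older's inequality give
\begin{equation}\label{decay}
\|m^c(\bp)\|_s\lesssim\sigma^j(1+l\sigma)^{-j}.
\end{equation}
For $j\geq2$ there are at most $l^{j-2}$ such sets with given $p$ and $l$. So each $p$ contributes $O(\sigma)$, as it does for $j=1$. Each of $1,n$ lying in $I$ costs a factor $1/\sigma$ but fixes an endpoint, and these sets contribute $O(1)$ in all.
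\end{proof}

Next we find the leading terms. Let $\phi$ be the standard normal density, and let
\[ K(y,y')=\int\phi(y-z)\phi(y'-z)\,dz=\frac{1}{\sqrt{4\pi}}e^{-(y-y')^2/4},\]
the heat kernel of the line at time 1.

Suppose that $p_1,\ldots,p_k\in P\setminus\{1\}$ lie within $O(1/\sigma)$ of each other and differ pairwise by at least 4. Row $p_i$ of $T$ is odd under exchange of the outer values $u_i,u_i'$ in its block. We may therefore replace the weight $e^{u_i-u_i'}$ by $\sinh(u_i-u_i')$. Up to an error $O(\sigma^{k+1})$ in $L^s$, $m(\bp)$ is then the uniform average, over the arrangements $(u_i,y_i,u_i')$ of the blocks, of
\begin{equation}\label{unif}
\det\Big[(u_i-u_i')\big(\one\{u_i>y_j\}-\one\{u_i'>y_j\}\big)\Big]_{i,j\leq k}\ \prod_jh(y_j).
\end{equation}
Choose $\sigma_*\sim\sqrt{g_{p_1}}$ and $\gamma_*=\gamma_{p_1}+O(\sigma)$, and put $z_i=(\gamma_{p_i}-\gamma_*)/\sigma_*$. By Lemma \ref{gauss}, the $3k$ values, centred at $\gamma_*$ and divided by $\sigma_*$, are asymptotically independent normals of variance 1 with means $z_i$. Their moments are bounded. For independent standard normals $\xi,\xi'$,
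\[ \ee\big[(\xi-\xi')(\one\{\xi>y\}-\one\{\xi'>y\})\big]=2\phi(y).\]
Suppose that $h(\gamma_*+\sigma_*y)$ is bounded and converges locally uniformly to a continuous $\psi(y)$. Since \eqref{unif} is continuous almost everywhere, we obtain
\begin{equation}\label{lim}
\sigma_*^{-k}\,\ee m(\bp)=\int_{\rr^k}\det[2\phi(y_j-z_i)]\prod_j\phi(y_j-z_j)\psi(y_j)\,dy+o(1).
\end{equation}
The same holds for each term of the determinant separately. The error is uniform for bounded $z_i$, as one sees by passing to subsequences along which they converge.

Put $\mathcal M(h)=\pi^{-1/2}\sum_{p\in\ii,\,p<n}\sqrt{g_p}\,h(\gamma_p)$.

\begin{lemma}\label{clt}
We have $\ee Y_h=\mathcal M(h)+o(n\sigma)$. For each $k$, the $k$th central moment of $Y_h$ differs by $o((n\sigma)^{k/2})$ from that of a normal variable with variance $(1-2^{-1/2})\mathcal M(h^2)$.
\end{lemma}

\begin{proof}
In setting (II), indices outside $P$ contribute $O((1-t_2)n\sigma+1)$ to $\kappa_1$, $\kappa_2$ and $\mathcal M$, by the proof of Lemma \ref{bounds}. As $t_2$ may be taken close to 1, we can ignore them. Formula \eqref{lim} with $k=1$ gives $\ee m(p)=\sqrt{g_p/\pi}\,h(\gamma_p)+o(\sigma)$, which proves the first claim.

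We now evaluate $\kappa_2$. The sum $\sum_pm(p,p)$ is $\kappa_1$ for the function $h^2$, so it equals $\mathcal M(h^2)+o(n\sigma)$ in $L^s$. The terms $m(p)^2$ and $m^c(p,p\pm2)$ add up to $O(n\sigma^2+1)$. For $|p-q|\geq4$, $m^c(p,q)$ is the off-diagonal term of the determinant. If also $|p-q|\leq L/\sigma$ with $L$ fixed, then \eqref{lim} gives
\[ \ee m^c(p,q)=-4g_p\,h(\gamma_p)^2K\big(0,(q-p)\sqrt{g_p}\big)^2+o(\sigma^2).\]
Here $q$ moves in steps of two, and $2\int K(0,z)^2dz=1/\sqrt{2\pi}$. So the sum over $q$ is $-\sqrt{g_p/(2\pi)}\,h(\gamma_p)^2$, up to $O(\sigma/L)+o(\sigma)$.

By \eqref{unif} and Lemma \ref{gauss}, two of these variables $\sigma^{-2}m^c(p,q)$ are asymptotically uncorrelated if their blocks are disjoint. This is the case for all but a fraction $O(1/n)$ of the pairs. Hence their sum differs from its mean by $o(n\sigma)$ in $L^2$. By \eqref{decay}, the terms with $|p-q|>L/\sigma$ contribute $O(n\sigma/L)$. Letting $L\to\infty$, we get
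\[ \kappa_2=(1-2^{-1/2})\mathcal M(h^2)+o(n\sigma)\]
in probability, and so in every $L^s$ by Lemma \ref{bounds}.

Finally use \eqref{cum} with $\kappa_1$ replaced by $\kappa_1-\ee\kappa_1$. By Lemma \ref{bounds} and H\"older's inequality, every partition which is not a pairing contributes $o((n\sigma)^{k/2})$. The pairings give the normal moments.
\end{proof}

We come to the three main theorems. The first puts no condition on the extreme singular values.

\begin{theorem}\label{ring}
Let $A=A_n$ be invertible and satisfy \eqref{weak}, with $\mu$ not a point mass. Put $\rho_{\rr}(x)=\sqrt{\rho(|x|)/2}$ on $\Omega=\{x\in\rr:r_-<|x|<r_+\}$. For $f$ continuous with compact support in $\Omega$, let $N_f$ be the sum of $f$ over the real eigenvalues of $AO$.
\begin{enumerate}
\item $n^{-1/2}\,\ee N_f\to\int f\rho_{\rr}$.
\item If $f$ is even and Lipschitz, then $n^{-1/4}(N_f-\ee N_f)$ converges, in law and in all moments, to the centred normal with variance $(2-\sqrt2)\int f^2\rho_{\rr}$.
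\item Fix $r_0\in(r_-,r_+)$. Order the real eigenvalues by increasing modulus and keep the first, third, and so on. The points $\sqrt{2\pi n\rho(r_0)}\,(|\lambda|-r_0)$ converge in law to the determinantal point process on $\rr$ with kernel $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be even and Lipschitz, and put $h(y)=f(e^y)$. Part 4 of Lemma \ref{gauss} and the substitution $x=r(t)$ give
\[ n^{-1/2}\mathcal M(h)\to\frac1{2\sqrt\pi}\int\sqrt{v(t)}\,f(r(t))\,dt=\frac12\int f\rho_{\rr}.\]
For such $f$, parts 1 and 2 follow from \eqref{half}, Lemma \ref{clt} and the method of moments. Part 1 extends to continuous $f$ by approximation and the symmetry $O\mapsto-O$.

For part 3 write $r_0=r(t_0)$, $\gamma_*=\log r_0$ and $\sigma_*=\sqrt{v(t_0)/n}$. Since $r_0\sigma_*=(2\pi n\rho(r_0))^{-1/2}$, it is enough to treat $(\Lambda-\gamma_*)/\sigma_*$. Let $\psi$ be continuous with compact support, and put $h(y)=\psi((y-\gamma_*)/\sigma_*)$. By Theorem \ref{exact}, the mean of $\sum h(\ell_1)\cdots h(\ell_k)$ over distinct points of $\Lambda$ is the sum of $\ee m(\bp)$ over tuples with distinct entries. As before, we may restrict to $P$.

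Choose $p_0$ with $\gamma_{p_0}=\gamma_*+O(1/n)$. We have $m(\bp)=0$ unless every block contains a value in the support of $h$. So Lemmas \ref{gauss} and \ref{local} give
\[ \ee|m(\bp)|\lesssim\sigma^k\big(1+\sigma\max_i|p_i-p_0|\big)^{-k-1}.\]
Thus tuples with two entries differing by 2 are negligible, and we may sum \eqref{lim} by dominated convergence. The $z_i$ move in steps asymptotic to $2\sigma_*$. The limit is
\[ \iint\det[\phi(y_j-z_i)]\prod_i\phi(y_i-z_i)\psi(y_i)\,dz\,dy=\int\det[K(y_i,y_j)]\prod_i\psi(y_i)\,dy.\]
The kernel $K$ is a positive contraction, so it defines a determinantal process, with $k$-point function at most $(4\pi)^{-k/2}$. Its compactly supported linear statistics are therefore determined by their moments. These moments converge by the above and polarization.
\end{proof}

To count all the real eigenvalues, some assumption is needed at the ends of the spectrum. Changing $o(n)$ singular values does not affect $\mu$, but widely separated singular values create real eigenvalues. We assume that for large $n$
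\begin{equation}\label{tail}
\sum_i(\log a_i)^2=O(n),\qquad \max_{i\leq n/4}\ \max\Big(\frac{a_i}{a_{2i}},\frac{a_{n+1-2i}}{a_{n+1-i}}\Big)\leq n^{1/15}.
\end{equation}

\begin{theorem}\label{total}
Assume \eqref{tail} in addition to the hypotheses of Theorem \ref{ring}. Then $c_\mu=\int_\Omega\rho_{\rr}$ is finite,
\[ \ee N\sim c_\mu\sqrt n,\qquad Var(N)\sim(2-\sqrt2)c_\mu\sqrt n,\]
and $(N-\ee N)/\sqrt{Var(N)}$ tends in law to the standard normal.
\end{theorem}

\begin{proof}
Note that $\mu(\{0\})=0$. By Weyl's inequalities for $R$, the vector $(x_p)$ is majorized by $(\log a_p)$. Hence $\sum\gamma_p^2=O(n)$. As the $\gamma_p$ decrease, $|\gamma_p|\lesssim\sqrt{n/p}$ for $p\leq n/2$. So for $j\leq n/4$,
\[ \sum_{j\leq p<2j}\sqrt{g_p}\leq\sqrt{j(\gamma_j-\gamma_{2j})}\lesssim(nj)^{1/4}.\]
With \eqref{reverse}, the first and last $\epsilon n$ indices contribute $O(\epsilon^{1/4}\sqrt n)$ to $\sum\sqrt{g_p}$. For the other indices, $\ee\tanh(|D_p|/2)\sim\sqrt{g_p/\pi}$ by Lemma \ref{gauss}. Corollary \ref{mean} now gives
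\[ n^{-1/2}\,\ee N\to\pi^{-1/2}\int_0^1\sqrt{v(t)}\,dt=c_\mu<\infty.\]

Let $0\leq h\leq1$ be any Lipschitz function, and form $\kappa_1,\kappa_2$ using all of $\ii$. Then $Var(Y_h)=Var(\kappa_1)+\ee\kappa_2$. Since $m^c(p,p)\leq m(p)$, parts 2 and 3 of Lemma \ref{local} give
\begin{equation}\label{var}
Var(Y_h)\leq\ee Y_h+Var(\kappa_1)+O\Big(1+\sum_{p\in\ii}\ee\min(1,d_p)^2\Big).
\end{equation}
For $1<p<n$, formula \eqref{first} and Corollary \ref{mean} show that
\[ \ee\min(1,d_p)\lesssim\ee T_{pp}\lesssim\sqrt{g_{p-1}}+\sqrt{g_p}.\]
So the first and last $\epsilon n$ indices contribute $O(\epsilon^{1/4}\sqrt n)$ to the sum in \eqref{var}. The others contribute a bounded amount for fixed $\epsilon$. The sum is therefore $o(\sqrt n)$.

Next we bound $Var(\kappa_1)$. Let $j$ be a power of two with $n^{1/5}\leq j\leq n/16$. By Lemmas \ref{conc} and \ref{norms} with $l=8j$, the sum of $m(p)$ over $2j\leq p<4j$ has standard deviation
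\[ \lesssim\theta(j)/\theta(8j)\lesssim a_j/a_{8j}\leq n^{1/5}.\]
The $O(n^{1/5})$ earlier terms are each bounded by 1. The other end is handled by \eqref{reverse}, and the middle has standard deviation $O(1)$ by \eqref{ab}. Thus $Var(\kappa_1)\lesssim n^{2/5}\log^2n$, and $Var(Y_h)\leq\ee Y_h+o(\sqrt n)$.

Write $Y_1=Y_{h_0}+Y_{1-h_0}$, where $0\leq h_0\leq1$ is Lipschitz with compact support in $(\log r_-,\log r_+)$. By the asymptotics of the means, $h_0$ can be chosen so that $\limsup n^{-1/2}Var(Y_{1-h_0})$ is as small as we like. The theorem now follows from Lemma \ref{clt} for $h_0$.
\end{proof}

The last theorem needs no limiting law, and it covers matrices that are close to orthogonal.

\begin{theorem}\label{sharp}
Let $A=A_n$ have bounded condition number and $Tr(AA^t)=n$, and put $V=Tr[(AA^t-I)^2]$. If $V\to\infty$, then
\[ \ee N\sim\sum_{p<n}\sqrt{g_p/\pi}\asymp\sqrt V,\qquad Var(N)\sim(2-\sqrt2)\,\ee N,\]
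and $(N-\ee N)/\sqrt{Var(N)}$ tends in law to the standard normal. If moreover $a_1/a_n\to1$, then $\ee N\sim\sqrt{V/(2\pi)}$. If $V$ does not tend to infinity, then no centring and scaling of $N$ converges in law to the standard normal.
\end{theorem}

\begin{proof}
If $V\to\infty$ we are in setting (II). Parts 1 and 2 of Lemma \ref{gauss} give $2\mathcal M(1)\sim\sum_{p<n}\sqrt{g_p/\pi}\asymp n\sigma=\sqrt V$. The first assertions follow from Lemma \ref{clt} and $N=2Y_1+O(1)$.

Suppose also that $a_1/a_n\to1$. Then $\|S-I\|\to0$, so $C_p$ differs from the corresponding corner of $S$ by $o(\sqrt V)$ in Hilbert--Schmidt norm. By \eqref{corner}, $\ee W_p\sim(d/n)\sqrt V$ on $P$. So \eqref{lin} and \eqref{gap} give $g_p\sim V/(2n^2)$ there, and letting $t_2\to1$ gives $\ee N\sim\sqrt{V/(2\pi)}$.

For the converse, note that $\sum a_i^{-2}=n+\sum(a_i^2-1)^2/a_i^2=n+O(V)$. Corollary \ref{mean} gives $\ee N\leq1+O(\sqrt V)$. Along a subsequence on which $V$ is bounded, the nonnegative integer $N$ has bounded mean. It therefore has an atom whose mass is bounded below, which rules out a normal limit.
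\end{proof}

\end{document}
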